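# Short proofs for robust estimation of high-dimensional covariance and precision matrices

Claude

*Autonomous unpublished manuscript*

## Summary

Avella-Medina et al. (2018) obtain minimax rates for sparse covariance and precision matrices by regularizing an elementwise accurate pilot estimator. This note gives short, self-contained proofs of their two main bounds. The covariance theorem is proved in full from one scalar inequality. For the precision matrix, the two-stage estimator is analysed without showing that its first stage is consistent, because either the true column or the first-stage solution is always feasible in the second stage. This also removes the growth restriction on sparsity. The precision matrix theorem needs one correction: its condition on the pilot must hold for the matrix that enters the linear programs. A counterexample shows that it is not enough to impose this condition before projection, as the printed statement does.

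*Some key words*: Constrained $\ell_1$-minimization; Heavy tail; Pilot estimator; Thresholding; Weak sparsity.

## 1. Introduction

Estimators of a large sparse covariance matrix, or of its inverse, usually depend on the data only through a preliminary covariance estimate. Their analysis therefore separates into a deviation bound for that estimate and a deterministic bound for the regularization step. Our concern is to make the second part as short as possible.

Let $X_1,\ldots,X_n$ be independent copies of a $p$-dimensional vector $X$ with covariance matrix $\Sigma^*=(\sigma^*_{uv})$ and precision matrix $\Omega^*=(\omega^*_{uv})$, and put
$$r=\{(\log p)/n\}^{1/2}.$$
Avella-Medina et al. (2018) consider a symmetric pilot estimator $\tilde\Sigma=(\tilde\sigma_{uv})$ such that
$$\mathrm{pr}\big(\|\tilde\Sigma-\Sigma^*\|_{\max}\le ar\big)\ge1-\varepsilon_{n,p}\tag{1}$$
and, when $\Omega^*$ is the target,
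$$\mathrm{pr}\big(\|\tilde\Sigma\Omega^*-I_p\|_{\max}\le ar\big)\ge1-\varepsilon_{n,p}.\tag{2}$$
Here $a>0$ and $\varepsilon_{n,p}\to0$ are common to all the distributions considered. Their Theorems 1 and 2 turn these assumptions into spectral norm bounds, and we keep their numbering of those theorems and of the conditions.

For thresholding, the underlying theory is due to Bickel & Levina (2008), Rothman et al. (2009) and Cai & Liu (2011). The shortest earlier treatment known to us is the deterministic one for a universal threshold in Wainwright (2019, § 6.5). Our proof of Theorem 1 is a condensed form of that argument, and we claim no new idea for it. It handles random entry-dependent thresholds, and it covers hard thresholding, for which Cai & Liu (2011) need a separate proof.

The principal simplification concerns Theorem 2. The estimator is that of Cai et al. (2016), whose first stage estimates the diagonal of $\Omega^*$ in order to set the constraints of the second. The established route shows that these diagonal estimates are accurate and deduces that $\Omega^*$ is feasible in the second stage. It then passes from an elementwise bound to a columnwise one by separating large and small entries, as in Cai et al. (2011). Cai et al. (2016) restrict the growth of the sparsity parameter, as do Wu et al. (2021) in their deterministic analysis of a related one-stage estimator. We replace the consistency argument by the inequality $\min(s,t)\le(st)^{1/2}$, and the separation of entries by a summed triangle inequality. We have not seen the first of these devices used for this estimator. Our comparisons are with the works just cited, as we have not consulted the supplementary proofs of Avella-Medina et al. (2018).

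Throughout, $\|A\|_{\max}$ is the largest absolute entry of a matrix $A$, $\|A\|_1$ its largest absolute column sum, and $\|A\|_2$ its spectral norm; for symmetric $A$, $\|A\|_2\le\|A\|_1$. We write $e_v$ for the $v$th unit vector and $\mathbf 1$ for a vector of ones. With $0\le q\le1$ and the convention $0^0=0$,
$$\min(s,t)\le s^qt^{1-q}\qquad(s\ge0,\ t>0).\tag{3}$$

## 2. The adaptive thresholding estimator

Let $\tau_\lambda$ be any rule such that $\tau_\lambda(z)=0$ for $|z|\le\lambda$ and $|\tau_\lambda(z)-z|\le\lambda$ for all $z$. These are properties (ii) and (iii) of Avella-Medina et al. (2018); their property (i) is not needed. The estimator is
$$\tilde\Sigma^{\mathcal T}=\{\tau_{\lambda_{uv}}(\tilde\sigma_{uv})\},\qquad\lambda_{uv}=\lambda r(\tilde\sigma_{uu}\tilde\sigma_{vv})^{1/2}.$$

*Condition* 1. Inequality (1) holds for $\tilde\Sigma$.

*Condition* 2. The matrix $\Sigma^*$ lies in the class $\mathcal U_q$ of positive-definite matrices with
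$$\max_v\sum_{u=1}^p(\sigma^*_{uu}\sigma^*_{vv})^{(1-q)/2}|\sigma^*_{uv}|^q\le s_0(p).$$

**Theorem 1.** *Assume Conditions 1 and 2, and let $\min_u\sigma^*_{uu}\ge\gamma>0$ and $\lambda\ge4a/\gamma$. If $ar\le\gamma/2$, as is eventually the case when $\log p=o(n)$, then uniformly over such $\Sigma^*$,*
$$\mathrm{pr}\left\{\|\tilde\Sigma^{\mathcal T}-\Sigma^*\|_2\le3\lambda^{1-q}s_0(p)\left(\frac{\log p}{n}\right)^{(1-q)/2}\right\}\ge1-\varepsilon_{n,p}.$$

*Remark* 1. The original statement leaves the size of $\lambda$ implicit. The same proof gives the rate for every fixed $\lambda>a/\gamma$, as noted in the Appendix. Values below $a/\gamma$ cannot be allowed: for $\Sigma^*=\gamma I_p$ and $\tilde\Sigma=\gamma I_p+ar(\mathbf 1\mathbf 1^{\mathrm T}-I_p)$, soft thresholding then has error $(a-\lambda\gamma)(p-1)r$.

## 3. The adaptively constrained $\ell_1$-minimization estimator

Fix $\delta,\lambda>0$. For each column $v$, the first stage chooses
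$$x\in\arg\min_w\Big\{\|w\|_1:\|\tilde\Sigma w-e_v\|_\infty\le\delta r\big(\max_u\tilde\sigma_{uu}\big)w_v,\ w_v\ge0\Big\},\tag{4}$$
and the second stage chooses
$$y\in\arg\min_w\Big\{\|w\|_1:|(\tilde\Sigma w-e_v)_u|\le\lambda r(\tilde\sigma_{uu}x_v)^{1/2}\ (u=1,\ldots,p)\Big\},\tag{5}$$
with $x_v$ replaced by $r$ if $\tilde\sigma_{vv}>1/r$. Any minimizers may be used. The vectors $y$ form the columns of a matrix. The symmetric estimator $\tilde\Omega=(\tilde\omega_{uv})$ retains whichever of its $(u,v)$th and $(v,u)$th entries is smaller in absolute value.

These are steps (6)–(9) of Avella-Medina et al. (2018), who apply them to a positive-definite projection of the pilot; see § 4. They write $w_v>0$ in (4). For a positive-definite input the feasible set is the same, since $w_v=0$ would force $\tilde\Sigma w=e_v$ and $w^{\mathrm T}\tilde\Sigma w=0$.

*Condition* 3. Inequality (2) holds for $\tilde\Sigma$.

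*Condition* 4. The matrix $\Omega^*$ lies in the class $\mathcal G_q$ of symmetric matrices with eigenvalues in $[1/M_1,M_1]$ and
$$\max_v\sum_{u=1}^p|\omega^*_{uv}|^q\le c_{n,p},\qquad\|\Omega^*\|_1\le M_{n,p}.$$

**Theorem 2.** *Assume Condition 4, and let the matrix used in (4) and (5) satisfy Conditions 1 and 3. Put $K=2M_1$, take $\delta\ge aK^2$ and $\lambda\ge K(a\delta)^{1/2}$, and let $C=\max(2\lambda K+a,\,2\delta K^2)$. If $\max(1,a)\,r\le1/K$, then*
$$\inf_{\Omega^*\in\mathcal G_q}\mathrm{pr}\left\{\|\tilde\Omega-\Omega^*\|_2\le2C^{1-q}M_{n,p}^{1-q}c_{n,p}\left(\frac{\log p}{n}\right)^{(1-q)/2}\right\}\ge1-2\varepsilon_{n,p}.$$

Existence of the minimizers is part of the event, and any choice $\delta=\lambda\ge aK^2$ is admissible. The original assumptions $c_{n,p}=o(n/\log p)$ and $\log p=O(n^{1/2})$ are not required; $\log p=o(n)$ suffices. Nor need the input be positive definite.

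The proof rests on a comparison of residuals. The true column has residual of order $r$, and the first-stage solution has residual of order $rx_v$. The tolerance in (5) is of order $rx_v^{1/2}$, their geometric mean, so it admits at least one of the two vectors whatever the value of $x_v$. Either vector bounds $\|y\|_1$ by the $\ell_1$-norm of the true column, and feasibility is needed for nothing else.

*Remark* 2. Our tuning constants depend on $a$ and $M_1$. We do not recover the sharp Gaussian constant of Cai et al. (2016), or their larger class in which only the condition number is bounded. Neither is part of the theorem of Avella-Medina et al. (2018).

## 4. Projection of the pilot estimator

Avella-Medina et al. (2018) impose Conditions 1 and 3 on $\tilde\Sigma$, but run (4) and (5) with
$$\tilde\Sigma^+\in\arg\min_{\Sigma\succeq\varepsilon I_p}\|\Sigma-\tilde\Sigma\|_{\max}\tag{6}$$
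for a small $\varepsilon>0$. Theorem 2 shows that their hypotheses give their rate if this step is omitted.

The theorem also applies directly to the projected estimator. For $\varepsilon\le1/M_1$ the matrix $\Sigma^*$ is feasible in (6), so on the event in (1),
$$\|\tilde\Sigma^+-\Sigma^*\|_{\max}\le2ar,\qquad\|\tilde\Sigma^+\Omega^*-I_p\|_{\max}\le2aM_{n,p}r.$$
Thus $\tilde\Sigma^+$ always inherits Condition 1, with a larger constant. The projected estimator therefore has the stated rate whenever $\tilde\Sigma^+$ satisfies Condition 3, and in particular whenever $M_{n,p}$ is bounded.

When $M_{n,p}$ diverges, Condition 3 can be lost in the projection. The printed conclusion can then fail, so no proof of it is possible without a correction.

**Proposition 1.** *Fix $0<\varepsilon\le1/100$ and $\delta,\lambda>0$. There is a sequence of problems with $\Omega^*\in\mathcal G_0$, $M_1=3$, $c_{n,p}=o(n/\log p)$, $\log p=O(n^{1/2})$ and $M_{n,p}c_{n,p}r\to0$, and a pilot satisfying (1) and (2) at this $\Omega^*$ with $\varepsilon_{n,p}=0$, such that (6) has a unique solution and the estimator built from it satisfies $\|\tilde\Omega-\Omega^*\|_2\ge1$ for all large $n$.*

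The proposition concerns what follows from (1) and (2) alone. It does not assert that any particular robust pilot behaves in this way, and it plays no part in the proofs of the theorems.

## 5. A robust pilot estimator

For completeness we verify Condition 1 under bounded fourth moments. Let $\psi(z)=\max\{-1,\min(1,z)\}$. A Huber estimate of the mean of $Z_1,\ldots,Z_n$ is any root $\mu$ of $\sum_i\psi\{(Z_i-\mu)/H\}=0$. Let $\tilde\mu_u$ and $\tilde\mu_{uv}$ be such estimates of $E(X_u)$ and $E(X_uX_v)$, where $X_u$ denotes the $u$th component of $X$ and $\tilde\mu_{vu}=\tilde\mu_{uv}$. Put $\tilde\Sigma_H=(\tilde\mu_{uv}-\tilde\mu_u\tilde\mu_v)$.

**Proposition 2.** *Let $\max_uE(X_u^4)\le\kappa^2$, fix $b,L>0$, and put $H=b/r$ and $D=\max(\kappa,\kappa^2)/b^2+L+3$. If $Dr\le1$, then $\tilde\Sigma_H$ satisfies (1) with $a=bD(1+2\kappa^{1/2}+b)$ and $\varepsilon_{n,p}=4p^{-L}$.*

The proof is the exponential moment argument of Catoni (2012); see Fan et al. (2017) and Ke et al. (2019) for related bounds. Together with Theorem 1 it gives the covariance rate under fourth moments. When $M_{n,p}$ is bounded, (1) implies (2) with a larger constant, so it also gives the precision matrix rate, with or without projection.

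## Appendix

### *Proof of Theorem* 1

On the event in (1) we have $\sigma^*_{uu}/2\le\tilde\sigma_{uu}\le2\sigma^*_{uu}$, so $t_{uv}=\lambda_{uv}/2$ satisfies
$$ar\le t_{uv}\le\lambda r(\sigma^*_{uu}\sigma^*_{vv})^{1/2}.$$
If $|\sigma^*_{uv}|\le t_{uv}$, then $|\tilde\sigma_{uv}|\le\lambda_{uv}$ and the entry is set to zero. In every case its error is at most $\lambda_{uv}+ar\le3t_{uv}$. Hence, by (3),
$$|\tau_{\lambda_{uv}}(\tilde\sigma_{uv})-\sigma^*_{uv}|\le3\min(|\sigma^*_{uv}|,t_{uv})\le3(\lambda r)^{1-q}(\sigma^*_{uu}\sigma^*_{vv})^{(1-q)/2}|\sigma^*_{uv}|^q.$$
Sum over $u$, and use Condition 2 and $\|\cdot\|_2\le\|\cdot\|_1$. $\square$

For Remark 1, fix $0<\theta<1-a/(\lambda\gamma)$. Then $ar\le(1-\theta)\lambda_{uv}$ for small $r$, and the same reasoning bounds the error by $(2/\theta)\min(|\sigma^*_{uv}|,\theta\lambda_{uv})$.

### *Proof of Theorem* 2

Work on the events in (1) and (2), and write $M=M_{n,p}$. The eigenvalue bounds give $|\omega^*_{uv}|\le K$ and place $\omega^*_{vv}$ and $\sigma^*_{uu}$ in $[2/K,K/2]$, where $K\ge2$. Thus $1/K\le\tilde\sigma_{uu}\le K\le1/r$, and $x_v$ is never replaced by $r$. Fix $v$, and put $\omega=\Omega^*e_v$ and $R(w)=\|\tilde\Sigma w-e_v\|_\infty$.

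*Step* 1: *the $\ell_1$-norms.* Since $R(\omega)\le ar\le\delta r/K^2$, the vector $\omega$ is feasible in (4). So $x$ exists and $\|x\|_1\le\|\omega\|_1$. For every $u$,
$$\min\{R(\omega),R(x)\}\le\{R(\omega)R(x)\}^{1/2}\le r(a\delta Kx_v)^{1/2}\le\lambda r(\tilde\sigma_{uu}x_v)^{1/2}.$$
Hence $\omega$ or $x$ is feasible in (5). So $y$ exists and $\|y\|_1\le\|\omega\|_1$. Symmetrization does not increase absolute values, and therefore
$$\sum_u|\tilde\omega_{uv}|\le\sum_u|\omega^*_{uv}|.\tag{A1}$$

*Step* 2: *the entries.* We claim that, for all $u$ and $v$,
$$\min\big(|\omega^*_{uv}|,|\tilde\omega_{uv}-\omega^*_{uv}|\big)\le CMr.\tag{A2}$$
If $\delta KMr>1/2$, this holds because $|\omega^*_{uv}|\le K\le CMr$. Suppose then that $\delta KMr\le1/2$. The identity
$$w-\omega=\Omega^*(\tilde\Sigma w-e_v)-(\tilde\Sigma\Omega^*-I_p)^{\mathrm T}w$$
gives $\|w-\omega\|_\infty\le M\{R(w)+ar\}$ whenever $\|w\|_1\le M$. Taking $w=x$ and using $a\le\delta K$ gives $x_v\le K+x_v/2+1/2$, so $x_v\le4K$. Consequently $R(y)\le2\lambda Kr$, and taking $w=y$ gives $\|y-\omega\|_\infty\le CMr$. This holds for every column and $\Omega^*$ is symmetric, so (A2) follows.

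*Step* 3: *summation.* For real $s$ and $t$, the triangle inequality gives
$$|s-t|\le|s|-|t|+2\min(|t|,|s-t|).$$
Put $s=\tilde\omega_{uv}$ and $t=\omega^*_{uv}$, and sum over $u$. By (A1), (A2) and (3),
$$\sum_u|\tilde\omega_{uv}-\omega^*_{uv}|\le2\sum_u\min(|\omega^*_{uv}|,CMr)\le2c_{n,p}(CMr)^{1-q}.$$
This bounds $\|\tilde\Omega-\Omega^*\|_1$, and hence $\|\tilde\Omega-\Omega^*\|_2$. $\square$

The decomposition in Step 2 is the usual one for these estimators (Cai et al., 2011, 2016). Step 3 is a coordinatewise form of the cone inequality for $\ell_1$-minimization (Candès & Tao, 2007), and the resulting sum is, up to scaling, the capped $\ell_1$ measure of sparsity used by Sun & Zhang (2013).

### *Proof of Proposition* 1

*The model.* Let $k\to\infty$ through multiples of three, with $p=1+k+k^3$ and $n=\lceil k^4\log p\rceil$, so that $r\sim k^{-2}$. In $\mathbb R^{k+1}$ let $e$ be the first unit vector, and let $f$ and $g$ have first entry zero. Among the other $k$ indices, let $k^{1/2}(f_u,g_u)$ equal $(1,5)$ for one third and $(-1,1)$ for the rest. Then
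$$\|f\|_2=1,\qquad\|g\|_2=3,\qquad f^{\mathrm T}g=1,\qquad\mathbf 1^{\mathrm T}f=-k^{1/2}/3.$$
Take $\Sigma^*=\mathrm{blockdiag}(A,I_{k^3})$, where
$$A=I+ee^{\mathrm T}-ef^{\mathrm T}-fe^{\mathrm T},\qquad A^{-1}=I+ff^{\mathrm T}+ef^{\mathrm T}+fe^{\mathrm T}.$$
The eigenvalues are $1$ and $(3\pm\sqrt5)/2$. The first column of $\Omega^*$ is $(e+f,0)$, so $\omega^*_{11}=1$, and every other column has $\ell_1$-norm at most $3$. We may take $c_{n,p}=k+1$ and $M_{n,p}=1+k^{1/2}$, which satisfy the stated scalings.

*The pilot.* Put
$$\eta=1/(2-\varepsilon),\qquad\beta=1-\varepsilon-\eta>0,\qquad d=3\beta k^{-2},\qquad h=\eta e+g.$$
Let $B=A-\varepsilon I+d\mathbf 1\mathbf 1^{\mathrm T}\succ0$ and $m=Bh$, and let $j=k^{-3/2}\mathbf 1$, a unit vector in $\mathbb R^{k^3}$. Define
$$S=\varepsilon I_p+\begin{pmatrix}B&-mj^{\mathrm T}\\-jm^{\mathrm T}&(h^{\mathrm T}m)jj^{\mathrm T}+(1-\varepsilon)(I-jj^{\mathrm T})\end{pmatrix},\qquad\tilde\Sigma=S-d\mathbf 1\mathbf 1^{\mathrm T}.$$

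*The projection is $S$.* The quadratic form of $S-\varepsilon I_p$ at $(w,w')$ is
$$(w-hj^{\mathrm T}w')^{\mathrm T}B(w-hj^{\mathrm T}w')+(1-\varepsilon)\{\|w'\|_2^2-(j^{\mathrm T}w')^2\}.$$
It is nonnegative and vanishes at $z=(h,j)$, so $S\succeq\varepsilon I_p$ and $Sz=\varepsilon z$. All entries of $z$ are positive, and every $\Sigma\succeq\varepsilon I_p$ satisfies $z^{\mathrm T}(\Sigma-\tilde\Sigma)z\ge d\|z\|_1^2$. Hence $\|\Sigma-\tilde\Sigma\|_{\max}\le d$ forces every entry of $\Sigma-\tilde\Sigma$ to equal $d$. Thus $S$ is the unique solution of (6).

*The pilot satisfies* (1) *and* (2). Direct multiplication gives
$$m=(1-\varepsilon)g-\eta f+d(\mathbf 1^{\mathrm T}h)\mathbf 1.$$
Since $\|h\|_1=O(k^{1/2})$, we have $\|m\|_\infty=O(k^{-1/2})$, $h^{\mathrm T}m=O(1)$ and $m^{\mathrm T}(e+f)=\beta+O(k^{-1})$. The upper left, lower left and lower right blocks of $\Delta=\tilde\Sigma-\Sigma^*$ are
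$$0,\qquad-jm^{\mathrm T}-d\mathbf 1\mathbf 1^{\mathrm T},\qquad(h^{\mathrm T}m-1+\varepsilon)jj^{\mathrm T}-d\mathbf 1\mathbf 1^{\mathrm T}.$$
So $\|\Delta\|_{\max}=O(k^{-2})$, which is (1). It follows that all entries of $\tilde\Sigma\Omega^*-I_p=\Delta\Omega^*$ outside the first column are $O(k^{-2})$. In the first column the upper entries vanish, and each lower entry equals
$$-k^{-3/2}\{\beta+O(k^{-1})\}-d(1-k^{1/2}/3)=O(k^{-2}).$$
This proves (2).

*The estimator fails.* Both programs are feasible with input $S$, since they admit $S^{-1}e_v$. Let $\theta=S^{-1}e_1$. As $z_1=\eta\ge1/2$ and $\|z\|_2^2\le11$, the spectral decomposition of $S$ gives
$$\frac1\varepsilon\ge\theta_1\ge\frac{z_1^2}{\varepsilon\|z\|_2^2}\ge\frac1{44\varepsilon}>2.$$
Also $\|\theta\|_1\le p^{1/2}/\varepsilon=o(1/r)$, and for every $w$,
$$|w_1-\theta_1|=|\theta^{\mathrm T}(Sw-e_1)|\le\|\theta\|_1\|Sw-e_1\|_\infty.$$
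The diagonal of $S$ is bounded. For $v=1$, the constraint in (4) therefore gives $|x_1-\theta_1|\le o(1)x_1$, so $x_1=O(1)$. The constraint in (5) then gives $y_1=\theta_1+o(1)$. Symmetrization leaves the diagonal unchanged, so $\tilde\omega_{11}-\omega^*_{11}\ge1$ for large $k$. $\square$

### *Proof of Proposition* 2

For all real $z$, $\exp\{\psi(z)\}\le1+z+z^2$. This is elementary for $|z|\le1$, and the right-hand side exceeds $3$ for $z>1$ and exceeds $1$ for $z<-1$.

Let $Z$ be $X_u$ or $X_uX_v$, with mean $\mu$; its variance is at most $\max(\kappa,\kappa^2)$. For $T_i=(Z_i-\mu-bDr)/H$,
$$E[\exp\{\psi(T_i)\}]\le1-Dr^2+\max(\kappa,\kappa^2)r^2/b^2+D^2r^4\le1-(L+2)r^2.$$
Since $\psi$ is nondecreasing, a root exceeding $\mu+bDr$ implies $\sum_i\psi(T_i)\ge0$. By Markov's inequality this has probability at most $\exp\{-n(L+2)r^2\}=p^{-L-2}$. The same bound applies to $-Z$.

There are at most $2p^2$ estimates, so with probability at least $1-4p^{-L}$ all have error at most $bDr$. As $|E(X_u)|\le\kappa^{1/2}$, on that event
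$$\|\tilde\Sigma_H-\Sigma^*\|_{\max}\le bDr+2\kappa^{1/2}bDr+(bDr)^2\le ar.\qquad\square$$
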